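# Regularization in a fixed number of passes: near-optimal memory for discrete inverse problems with polynomially decaying singular values

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithmic factors, how much memory is needed to regularize an ill-conditioned linear system whose rows can be read only $p$ times, in a given order, for each fixed $p$. We assume that the singular values are at most $j^{-\alpha}$ with $\alpha>1/2$, that the solution satisfies a source condition of order $0<\nu\le 2$, and that the noise level is known. The lower bound holds for all randomized algorithms, with arithmetic and random numbers free of charge. The upper bound is attained by a multilevel form of Tikhonov regularization with randomized SVD, which does not store the singular vectors and needs neither $\alpha$ nor $\nu$. Suppose that there are $n$ unknowns and that order-optimal accuracy corresponds to $k\le n$ singular components. Then the storage $nk$ of the randomized SVD is optimal for one pass, and also for two passes if $n\le k^{2\alpha\nu+1}$. If $\alpha\nu\le1/2$, three passes reduce the memory to $n+k^2$, and no fixed number of passes does better. If $\alpha\nu>1/2$, the optimal memory approaches $n+k^2$ with an explicit excess exponent that decays geometrically in $p$.

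## 1. Introduction

Let $A\in\mathbb R^{m\times n}$, $m\ge n$, be the matrix of a discretized linear inverse problem, and let $b$ be the measured data. A standard stable approximation of the solution is the Tikhonov solution

$$x_\mu=(A^TA+\mu^2I)^{-1}A^Tb. \tag{1}$$

For large matrices, Xiang and Zou [22] proposed to replace $A$ in (1) by a randomized singular value decomposition (RSVD) [10]. Their main argument for the method is that it reads $A$ only twice and keeps only a low-rank factorization, whereas Krylov methods read $A$ at every step. The method has been extended to general penalties [12, 21, 23] and analyzed under a source condition [11]. These works estimate the errors of particular algorithms. We study the question that motivates them: if $A$ may be read only a few times, how much memory does an accurate regularized solution require?

Throughout the paper, the singular values $\sigma_j(A)$, the exact solution $x^\dagger$ and the data satisfy

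$$\sigma_j(A)\le j^{-\alpha},\qquad x^\dagger=(A^TA)^{\nu/2}w,\quad \|w\|\le1,\qquad \|b-Ax^\dagger\|\le\delta, \tag{2}$$

where $\alpha>1/2$, $0<\nu\le2$ and $0<\delta\le1/2$. The range of $\nu$ is the full range in which Tikhonov regularization is order optimal. With unlimited resources, the best worst-case error is of order $\delta^{\nu/(\nu+1)}$ [8]. We set

$$\gamma=\alpha\nu,\qquad \rho=\max\Big\{0,\frac{2\gamma-1}{2\gamma+1}\Big\},$$

and write this error as $k^{-\gamma}$. Thus $k=\delta^{-1/(\alpha(\nu+1))}$ is the number of singular components that can stand out from the noise.

Our main result gives the best possible error for a fixed number $p$ of passes over the rows and a given memory (theorems 1 and 2). In particular, for $k\le n$ and small $\delta$, the memory needed for order-optimal accuracy is, up to logarithmic factors and constants depending on $\alpha,\nu,p$,

$$S_{2q+1}=n+k^2\Big(\frac nk\Big)^{\frac{2\rho^q}{1+\rho^q}},\qquad S_{2q+2}=\min\Big\{S_{2q+1},\; n+k^{\frac{2(\gamma+1)}{\gamma+1-\gamma\rho^q}}\Big\}. \tag{3}$$

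Here the subscript is the number of passes, $q=0,1,2,\dots$, and $\rho^0=1$. The first three values are

$$S_1\asymp nk,\qquad S_2\asymp n+\min\{nk,\,k^{2\gamma+2}\},\qquad S_3=n+k^2(n/k)^{\max\{0,\,1-1/(2\gamma)\}}.$$

So the storage of the RSVD cannot be improved by any two-pass method when $n\le k^{2\gamma+1}$. A third pass improves it by a polynomial factor whenever $k$ and $n/k$ are both polynomially large.

The closest earlier algorithms are the iterative sketching methods for ridge regression of Chowdhury, Yang and Drineas [2] and of Kacham and Woodruff [13]. They work at a single resolution and reduce the error by a fixed factor per iteration. Dereziński, Musco and Yang [7] showed that a low-rank preconditioner can be applied without orthogonalizing a tall basis, at the price of polylogarithmically many iterations. We use both ideas, together with sketch-based orthogonalization [19]. Our additional ingredient is to compute the columns of a small Gram matrix with different accuracies, matched to the decay that the source condition forces on the solution. This is in the spirit of hyperbolic cross discretization [18], and it produces the geometric factor $\rho^q$ in (3).

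The lower bounds in [1, 6] concern algorithms restricted to matrix–vector products. Those for computing a solution in [13] concern a class of oblivious sketches, and the memory lower bounds in [3, 4] concern a single pass. Our proof uses the round-by-round structure of pointer chasing [17], a chain of coupled blocks as in [16], and a second moment property of large sets similar to the one used by Vidick for the gap Hamming problem [20]. We are not aware of an earlier determination of the memory needed for order-optimal regularization.

Section 2 describes the model and the algorithm. Section 3 proves the upper and lower bounds, and section 4 derives (3).

## 2. Algorithms and complexities

### 2.1. Randomized algorithms with limited memory

We use the multi-pass version of the model in [4]. A *$(p,S)$-algorithm* has a memory of $S$ bits. It reads the rows $(a_i^T,b_i)$ of $[A,b]$ in the order $i=1,\dots,m$, and does so $p$ times. After each row it replaces its memory by an arbitrary measurable function of the old memory, the row, the time and a random seed. The output $\hat x$ is a measurable function of the final memory and the seed. The seed is independent of the input and is not charged to the memory.

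An algorithm *has error at most $\varepsilon$* if $\|\hat x-x^\dagger\|\le\varepsilon$ with probability at least $3/4$ for every problem satisfying (2). Let $e(p,S)$ be the infimum of such $\varepsilon$ over all $(p,S)$-algorithms.

For $n\le S\le n^2$, define

$$k_1=\frac Sn,\qquad k_2=\max\Big\{\frac Sn,\;S^{1/(2\gamma+2)}\Big\},\qquad k_{t+2}=\sqrt S\,\Big(\frac{k_t}{\sqrt S}\Big)^{\rho}. \tag{4}$$

Then $S/n\le k_t\le k_{t+2}\le\sqrt S$, and

$$k_{t+2}^{-\gamma}=k_t^{-\gamma}\sqrt{k_tk_{t+2}/S}\qquad\text{if }\gamma\ge1/2. \tag{5}$$

We will see that $k_p$ is the number of singular components that $p$ passes can resolve.

We write $H=A^TA$ and $\Lambda=\log_2(mn/\delta)$. The letters $c,C$ denote positive constants that depend at most on $\alpha,\nu,p$. The superscript $+$ denotes the Moore–Penrose inverse, and $(\cdot)_+$ the positive part.

### 2.2. Approximate regularized solutions by multilevel randomized SVD

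The *levels* are the numbers $1,2,4,\dots,K$, where $K$ is the largest power of two not exceeding $\sqrt S$. Let $J$ be the number of levels. In the rest of section 2 and in section 3.1, the letters $i,j,k$ denote levels unless stated otherwise.

The seed supplies an $n\times K$ standard Gaussian matrix $\Omega$. For each level $i$ it also supplies an $s_i\times n$ matrix $\Psi_i$ with $N(0,1/s_i)$ entries, where

$$s_i=\lceil 144^2J^2S/i\rceil .$$

All these entries are independent. Put $Y=H\Omega$. This matrix is in general too large to be stored. A subscript $k$ on a tall matrix selects its first $k$ columns, and on a $K\times K$ matrix it selects the leading $k\times k$ block. Vectors in $\mathbb R^k$ are identified with vectors in $\mathbb R^K$ by adding zeros.

We first express the RSVD solution as a projection. For $0<\mu\le1$, let $\zeta=\mu^2/\sqrt n$ and

$$M=\begin{bmatrix}H\\ \mu A\\ \zeta I\end{bmatrix},\qquad z=\begin{bmatrix}x_\mu\\ \mu(AA^T+\mu^2I)^{-1}b\\ 0\end{bmatrix}.$$

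Direct calculation gives

$$M^Tz=A^Tb,\qquad \|z\|^2=b^T(AA^T+\mu^2I)^{-1}b. \tag{6}$$

With $F=\Omega^T(\mu^2H+\zeta^2I)\Omega$, the first block of the orthogonal projection of $z$ onto the range of $M\Omega_k$ is

$$Y_k(Y_k^TY_k+F_k)^{-1}\Omega_k^TA^Tb. \tag{7}$$

For $\zeta=0$ and $A\Omega_k=QR$ of full rank, (7) equals $B^T(BB^T+\mu^2I)^{-1}Q^Tb$ with $B=Q^TA$. This is the rank-$k$ solution of [22, equation (6)]. The parameter $\zeta$ serves only to control rounding errors.

Let $T$ be the upper triangular matrix, obtained by Cholesky factorization, for which

$$T^T\big((\Psi_KY)^T(\Psi_KY)+F\big)T=I. \tag{8}$$

Set

$$V=M\Omega T,\qquad X=YT,\qquad G=V^TV=X^TX+T^TFT,\qquad g=V^Tz=T^T\Omega^TA^Tb.$$

The projection above is $V\bar u_k$, where $\bar u_k=G_k^{-1}g_{1:k}$, and (7) equals $X\bar u_k$. For each level $k$, the algorithm maintains an approximation $u_k\in\mathbb R^k$ of $\bar u_k$, an error bound $\theta_k$, and the vector $\tilde x_k=Xu_k$.

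For $u\in\mathbb R^K$, let $u_{[i]}$ be obtained by setting to zero all entries with index outside $(i/2,i]$. We use two approximations of the Gram matrix,

$$G_k'=(\Psi_kX_k)^T(\Psi_kX_k)+(T^TFT)_k,\qquad \tilde Gu=\sum_iX^T\Psi_i^T\Psi_iXu_{[i]}+T^TFTu,$$

and, on $\mathbb R^k$, the norm

$$|u|_k=\max_{i\le k}\sqrt{ik/S}\;\|u_{[i]}\|\le\|u\|.$$

The early columns of $\tilde G$ act on the large coefficients of the solution, and they are computed with the longest sketches.

The final choices are made by the balancing principle [14], in a form adapted from [9]. Given vectors $y_1,\dots,y_N$ and tolerances $\vartheta_1,\dots,\vartheta_N\ge0$, *balancing* returns a vector $y_s$ whose index minimizes

$$R_s=\vartheta_s+\max_{s'\ge s}\big(\|y_s-y_{s'}\|-\vartheta_{s'}\big)_+.$$

**Algorithm 1** (multilevel RSVD). Given $p$, $S$ and $\delta$, compute a regularized solution $\hat x$. Steps 2–4 are carried out simultaneously for all $\mu\in\{1,\frac12,\frac14,\dots\}$ with $\mu\ge\delta/2$.

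1. In pass 1, accumulate $\Omega^TA^Tb$, $\Omega^TH\Omega$, all $\Psi_iY_i$, and $Y_k$ for $k\le S/n$. If $p\ge3$, accumulate all $Y^T\Psi_i^T(\Psi_iY_i)$ during pass 2, alongside the other work of that pass.
2. For $k\le S/n$, set $u_k=\bar u_k$ and $\theta_k=0$. For $k>S/n$, proceed as follows.
   - If $p$ is odd, set $u_k=0$ and $\theta_k=2\|g\|$. All $\tilde x_k$ are now available.
   - If $p$ is even, set $u_k=(G_k')^{-1}g_{1:k}$ and $\theta_k=k\|u_k\|/\sqrt S$. Form all $\tilde x_k=H\Omega Tu_k$ in pass 2.
3. Repeat the following cycle until $p$ passes have been made.
   - In one pass, compute $r_j=g-Gu_j=g-T^T(\Omega^TH\tilde x_j+FTu_j)$ for all $j$.
   - For all $j\le k$, let $d_{jk}=\tilde G_k^{-1}(r_j)_{1:k}$. For each $k$, choose $j$ to minimize $|d_{jk}|_k$. Update all levels simultaneously by $u_k\leftarrow u_j+d_{jk}$ and $\theta_k\leftarrow|d_{jk}|_k$.
   - In one pass, form all $\tilde x_k=H\Omega Tu_k$.
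4. Balance the $\tilde x_k$, in order of increasing $k$, with tolerances $2\theta_k$. Call the result $\hat x_\mu$.
5. Balance the $\hat x_\mu$, in order of decreasing $\mu$, with tolerances $2^{p+6}\delta/\mu$. Return the result $\hat x$.

### 2.3. Computational complexity

Suppose that the matrices $P$ and $P'$ are determined by the seed and the current memory. Then $P^THP'=\sum_{l=1}^m(P^Ta_l)(P'^Ta_l)^T$ can be accumulated in one pass, storing only the result, and so can $P^TA^Tb$. Every access to $A$ in algorithm 1 has one of these forms. Since $T$ is triangular, we have $X_i=Y_iT_i$. Hence pass 1 determines $T$, $g$, all $G_k'$, and $G_k$ for $k\le S/n$, while pass 2 determines $\tilde G$.

The sketches $\Psi_iY_i$ have $\sum_iis_i=O(J^3S)$ entries. The other matrices have $O(S)$ entries for each $\mu$, and the vectors have $O(Jn)$ entries for each $\mu$. As $J\le\Lambda$ and there are $O(\Lambda)$ values of $\mu$, the algorithm stores $O(S\Lambda^3)$ numbers. We show below that $O(\Lambda)$ bits per number suffice. We have not optimized the number of arithmetic operations.

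## 3. Error estimates

### 3.1. Upper bound

We use two standard facts about an $s\times r$ standard Gaussian matrix $Z$. If $s\ge r$, its singular values lie within $\sqrt r+t$ of $\sqrt s$, except with probability $2e^{-t^2/2}$ [5, theorem II.13]. For a fixed matrix $D$, we have $\|DZ\|\le\|D\|_F+(\sqrt r+t)\|D\|$, except with probability $e^{-t^2/2}$ [10, propositions 10.1 and 10.3].

Let $\Delta_k=\|z-V\bar u_k\|$ be the distance from $z$ to the range of $M\Omega_k$. It is nonincreasing in $k$. The first lemma adapts the range finder argument of [10].

**Lemma 1.** *Assume (2). Then $\|z\|\le1+\delta/\mu$. With probability at least $0.9$, for all levels $k$ and all $0<\mu\le1$,*

$$\Delta_k\le Ck^{-\gamma}+\xi,\qquad\text{where }\ \xi=C\mu^\nu+\delta/\mu. \tag{9}$$

**Proof.** The vector $z$ depends linearly on $b$. By (6), the noise contributes at most $\delta/\mu$ to its norm, and data $Ax$ contribute at most $\|x\|$. This proves the first claim. It also proves (9) for $k$ below any absolute constant.

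Let $k$ be larger. Write $\Omega_k$ in a basis of right singular vectors of $A$, and split it into its first $k/2$ rows $\Omega'$ and the remaining rows $\Omega''$. Let $D$ be the diagonal matrix of the singular values with index above $k/2$. Then $\|D\|\le(k/2)^{-\alpha}$, and $\|D\|_F\le Ck^{1/2-\alpha}$ because $\alpha>1/2$. The Gaussian bounds with $t=\sqrt k/10$ give

$$\|(\Omega')^+\|\le6/\sqrt k,\qquad \|D\Omega''\|\le Ck^{1/2-\alpha},\qquad \|\Omega''\|\le3\sqrt n,$$

except with probability $4e^{-k/200}$. These probabilities sum to less than $0.1$ over all levels above an absolute constant. The events do not involve $\mu$.

Put $\tau=\max\{\mu,(k/2)^{-\alpha}\}$. Split $x^\dagger=x'+x''$, where $x'$ belongs to the singular values greater than $\tau$. Then $\|x''\|\le\tau^\nu$. The contribution of $Ax'$ to $z$ is $(Hf,\mu Af,0)$, where $f=(H+\mu^2I)^{-1}x'$. Since $\nu\le2$, we have $\|f\|\le\tau^{\nu-2}$.

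The vector $f$ lies in the span of the first $k/2$ right singular vectors. Applying $\Omega_k(\Omega')^+$ to its coordinates gives a vector $f+f'$ in the range of $\Omega_k$, where $f'$ lies in the span of the remaining singular vectors and

$$\|Af'\|\le C\tau\|f\|,\qquad \|Hf'\|\le C\tau^2\|f\|,\qquad \|f'\|\le C\sqrt n\,\|f\|.$$

Therefore $M(f+f')$ differs from $(Hf,\mu Af,0)$ by at most $C\tau^2\|f\|\le C\tau^\nu$. Adding the contributions of $x''$ and of the noise proves (9). □

**Lemma 2.** *With probability at least $0.99$, the following hold for all $\mu$. The spectrum of $G$ lies in $[8/9,8/7]$, and for all levels $k$ and all $u\in\mathbb R^k$,*

$$\|G_k'-G_k\|\le\frac{k}{7\sqrt S},\qquad \|(\tilde G_k-G_k)u\|\le\frac17|u|_k. \tag{10}$$

*In particular, $G_k'$ and $\tilde G_k$ have inverses of norm at most 2.*

**Proof.** Condition on $\Omega$. For $i\le k$, apply the singular value bound with $t=5\sqrt k$ to the restriction of $\sqrt{s_i}\,\Psi_i$ to the range of $Y_k$. For $y,y'$ in this range we obtain

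$$|y'^T(\Psi_i^T\Psi_i-I)y|\le18\sqrt{k/s_i}\,\|y\|\|y'\|\le\frac{\sqrt{ik/S}}{8J}\|y\|\|y'\|. \tag{11}$$

The total failure probability is at most $\sum_k2ke^{-25k/2}<0.01$.

By (8) and (11) with $i=k=K$, we have $|u^Tu-u^TGu|\le\|Xu\|^2/8\le u^TGu/8$. This locates the spectrum of $G$ and gives $\|X\|^2\le8/7$. The columns of $X_k$ lie in the range of $Y_k$. Hence (11) with $i=k$ gives the first bound in (10). Summing (11) over the at most $J$ blocks of $u$ gives the second. □

**Lemma 3.** *Suppose that $\|y_s-y\|\le\beta_s+\vartheta_s$ for all $s$, where $\beta_s\ge0$ is nonincreasing. Then balancing returns a vector within $5\min_s(\beta_s+\vartheta_s)$ of $y$.*

**Proof.** The assumption gives $R_s\le2(\beta_s+\vartheta_s)$. The definition of $R_s$ gives $\|y_s-y_{s'}\|\le R_s+R_{s'}$ for all $s,s'$. So the selected vector is within $2R_s\le4(\beta_s+\vartheta_s)$ of each $y_s$. □

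**Theorem 1.** *Let $\alpha>1/2$, $0<\nu\le2$, $0<\delta\le1/2$, $p\ge1$ and $n\le S\le n^2$. Algorithm 1 uses $p$ passes and at most $CS\Lambda^4$ bits, and it does not depend on $\alpha$ or $\nu$. For every problem satisfying (2), with probability at least $3/4$,*

$$\|\hat x-x^\dagger\|\le C\big(\delta^{\nu/(\nu+1)}+k_p^{-\gamma}\big).$$

**Proof.** We work on the events of lemmata 1 and 2, at first in exact arithmetic and for a fixed $\mu$.

*Validity of the error bounds.* We claim that $\|u_k-\bar u_k\|\le\theta_k$ at all times. After step 2 this is clear for odd $p$ and for $k\le S/n$. In the remaining case it follows from (10) and $u_k-\bar u_k=G_k^{-1}(G_k-G_k')u_k$.

In step 3, let $j\le k$, $h=\bar u_k-u_j$ and $d=d_{jk}$. Then $G_kh=(r_j)_{1:k}=\tilde G_kd$, so

$$\|h-d\|=\|G_k^{-1}(\tilde G_k-G_k)d\|\le\tfrac12|d|_k.$$

This proves the claim. Since $|d|_k\le|h|_k+\|h-d\|$, it also shows that $|d|_k\le2|h|_k$.

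*Effect of one cycle.* The vectors $V\bar u_i$ are projections of $z$ onto nested subspaces. Hence $\|\bar u_k-\bar u_i\|\le2\Delta_i$ for $i\le k$. For $i\le j$ we get $\|h_{[i]}\|\le\|h\|\le\theta_j+2\Delta_j$. For $j<i\le k$ we have $h_{[i]}=(\bar u_k-\bar u_{i/2})_{[i]}$, so $\|h_{[i]}\|\le2\Delta_{i/2}$. Thus, for every $j\le k$,

$$\theta_k^{\rm new}\le2\max\Big\{\sqrt{jk/S}\,(\theta_j+2\Delta_j),\ \max_{j<i\le k}2\sqrt{ik/S}\,\Delta_{i/2}\Big\}. \tag{12}$$

*Induction over the passes.* Let $t\le p$ have the parity of $p$, and let $j$ be the level in $(k_t/2,k_t]$. We show that after $t$ passes

$$\theta_j\le Ck_t^{-\gamma}+\omega_t\xi,\qquad\text{where }\ \omega_1=\omega_2=3,\quad \omega_{t+2}=2\omega_t+4. \tag{13}$$

For $t=1$ we have $\theta_j=0$. For $t=2$, either $j\le S/n$ and $\theta_j=0$, or $k_2=S^{1/(2\gamma+2)}$. In the latter case $j/\sqrt S\le k_2^{-\gamma}$ and $\|u_j\|\le2\|g\|\le3(1+\delta/\mu)$, which gives (13).

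For the induction step, let $k$ be the level in $(k_{t+2}/2,k_{t+2}]$. Then $k\ge j$. Inserting (9) and (13) into (12), and using $ik\le S$, gives

$$\theta_k^{\rm new}\le C\max_{j\le i\le k}\sqrt{ik/S}\;i^{-\gamma}+(2\omega_t+4)\xi.$$

If $\gamma\le1/2$, the maximum is attained at $i=k$ and is at most $k^{-\gamma}$. If $\gamma>1/2$, it is attained at $i=j$ and is at most $Ck_{t+2}^{-\gamma}$ by (5). This proves (13).

*Parameter choice.* We have $\|\tilde x_k-x_\mu\|\le\|Vu_k-z\|\le\Delta_k+2\theta_k$. By lemma 3, (9) and (13),

$$\|\hat x_\mu-x_\mu\|\le Ck_p^{-\gamma}+5(1+2\omega_p)\xi.$$

For $\nu\le2$, the SVD of $A$ gives $\|x_\mu-x^\dagger\|\le\mu^\nu+\delta/\mu$. Since $\omega_p\le7\cdot2^{p-1}-4$, it follows that

$$\|\hat x_\mu-x^\dagger\|\le C(k_p^{-\gamma}+\mu^\nu)+2^{p+6}\delta/\mu. \tag{14}$$

One of the values of $\mu$ is within a factor 2 of $\delta^{1/(\nu+1)}$. A second application of lemma 3 gives the asserted error.

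*Rounding.* With probability at least $0.99$, the norms of $\Omega$, $\Omega^+$ and all $\Psi_i$ are bounded by a fixed power of $mn/\delta$. Since $F\succeq\zeta^2\Omega^T\Omega$ and $\mu\ge\delta/2$, the same holds for $T$ and $T^{-1}$. By lemma 2, it then holds for every matrix and inverse that occurs.

Fix any sequence of choices of $j$ in step 3. Each stored quantity results from $O(p)$ stages of sums, products, inversions and norms, and one Cholesky factorization. Near its exact argument, each stage has Lipschitz constant at most $(mn/\delta)^C$. Fixed-point numbers with $C\Lambda$ bits, where $C$ depends only on $p$, therefore reproduce every $\tilde x_k$ and $\theta_k$ within $\delta$.

Choosing $j$ from rounded values adds at most $2\delta$ to the right-hand side of (12). In step 4 we use the tolerances $2\theta_k+3\delta$. The result is an additional term $C\delta$ in (14), which does not affect the conclusion. The memory bound follows from section 2.3, and the total failure probability is at most $0.12$. □

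**Remark 3.1.** Lemma 1 also holds with $\zeta=0$. Hence the rank-$k$ solution of [22] has error at most $C(k^{-\gamma}+\mu^\nu+\delta/\mu)$ with probability at least $0.9$. When $A$ is read by rows, formula (7) evaluates it in one pass with $O(nk)$ stored numbers; compare [24]. This is the case $p=1$ of theorem 1.

### 3.2. Lower bound

We use concentration on the rotation group [15, section 5.3]. If $O$ is Haar distributed on $SO(N)$, $N\ge3$, and $f$ is 1-Lipschitz in the Frobenius norm, then

$$\mathbb P\big(|f(O)-\mathbb Ef(O)|\ge s\big)\le2e^{-cNs^2} \tag{15}$$

with an absolute constant $c$.

Call a $d\times d'$ random matrix $W$ a *Haar block* if it is $\sqrt N$ times the upper left $d\times d'$ block of such a matrix $O$, where $N=\max\{d,d'\}$. Its entries are uncorrelated with mean zero and variance one, and $\|W\|_F^2=dd'$. For a fixed unit vector $u$, the variable $\|Wu\|^2/N$ is the squared length of $d$ coordinates of a uniformly distributed unit vector in $\mathbb R^N$. Hence

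$$\mathbb E\|Wu\|^2=d,\qquad \mathbb E\|Wu\|^4\le d(d+2). \tag{16}$$

**Lemma 4.** *Let $W$ be a $d\times d'$ Haar block and $\omega=\operatorname{vec}W$. Let $\mathcal A$ be an event of positive probability, and put $h=1+\log(1/\mathbb P(\mathcal A))$ and $\Sigma=\mathbb E[\omega\omega^T\mid\mathcal A]$. Then*

$$\operatorname{tr}(I-\Sigma)_+\le C\sqrt{h\,dd'}.$$

**Proof.** The claim is trivial if $h>dd'$, so let $h\le dd'$. Let $P$ be the spectral projection of $\Sigma$ for the eigenvalues above 1, and put $f=\|P\omega\|$. Since $\operatorname{tr}\Sigma=dd'$,

$$\operatorname{tr}(I-\Sigma)_+=\operatorname{tr}(\Sigma-I)_+=\mathbb E[f^2\mid\mathcal A]-\operatorname{tr}P.$$

By (15), $\mathbb E\exp(c(f-\mathbb Ef)^2)\le2$ for an absolute constant $c$. Jensen's inequality gives $\mathbb E[(f-\mathbb Ef)^2\mid\mathcal A]\le Ch$. Also $\mathbb Ef\le\sqrt{\operatorname{tr}P}$. So $\mathbb E[f^2\mid\mathcal A]\le(\sqrt{\operatorname{tr}P}+\sqrt{Ch})^2$, and the claim follows from $\operatorname{tr}P\le dd'$. □

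Now fix dimensions $d_{-1}=1$ and $d_0,\dots,d_p\ge3$. Let $W_0,\dots,W_p$ be independent Haar blocks, where $W_t$ has size $d_t\times d_{t-1}$. Define

$$v_{-1}=1,\qquad v_t=d_t^{-1/2}W_tv_{t-1}.$$

Consider $p+1$ players, of whom player $t$ knows $W_t$. In each of $p$ rounds they speak in the order $p,p-1,\dots,0$. A message has $S\ge1$ bits and is a deterministic function of the speaker's matrix and all earlier messages.

**Lemma 5.** *There is $C_*=C_*(p)\ge3$ with the following property. Suppose that $d_t\ge C_*$ for $0\le t\le p$ and $d_{t-1}d_t\ge C_*S$ for $1\le t\le p$. Then every vector $\hat v$ determined by the messages satisfies $\|\hat v-v_p\|\ge1/2$ with probability at least $0.9$.*

**Proof.** The inputs that produce a given initial sequence of messages form a product set $\mathcal A_0\times\dots\times\mathcal A_p$, and $\mathcal A_t$ changes only when player $t$ speaks. So the matrices remain independent conditionally on any such sequence. The probability of $\mathcal A_t$ is at least that of the sequence, whose entropy is at most $p(p+1)S$. Hence, at any fixed time,

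$$\mathbb E\log(1/\mathbb P(\mathcal A_t))\le p(p+1)S. \tag{17}$$

Let $\Sigma_t$ be the second moment matrix of $\operatorname{vec}W_t$ conditional on the first $t$ rounds. Put $B_t=I-(I-\Sigma_t)_+$, so that $0\preceq B_t\preceq I$ and $B_t\preceq\Sigma_t$. For $u\in\mathbb R^{d_{t-1}}$, let $\Gamma_t(u)=d_t^{-1/2}u^T\otimes I$. This matrix maps $\operatorname{vec}W_t$ to $d_t^{-1/2}W_tu$. Define

$$N_t=\Gamma_t(v_{t-1})B_t\Gamma_t(v_{t-1})^T,\qquad \beta_t=\mathbb E\operatorname{tr}N_t.$$

Then

$$0\preceq N_t\preceq\|v_{t-1}\|^2d_t^{-1}I. \tag{18}$$

Thus $\beta_t$ measures the part of $v_t$ that is still spread over all directions after $t$ rounds. Since $\Sigma_0=I$, we have $\beta_0=1$.

Let $0\le t<p$. Define a symmetric $d_t\times d_t$ matrix $Q$ by

$$u^TQu=\operatorname{tr}\big(\Gamma_{t+1}(u)(I-B_{t+1})\Gamma_{t+1}(u)^T\big).$$

Then

$$0\preceq Q\preceq I,\qquad \operatorname{tr}Q=\operatorname{tr}(I-B_{t+1})/d_{t+1},\qquad \beta_{t+1}=\mathbb E\,v_t^T(I-Q)v_t.$$

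Let $\Pi$ consist of all messages up to and including that of player $t+1$ in round $t+1$. It determines $Q$, because this player does not speak again in that round. On the other hand, player $t$ has not spoken since the end of round $t$. By conditional independence,

$$\mathbb E[v_tv_t^T\mid\Pi,v_{t-1}]=\Gamma_t(v_{t-1})\Sigma_t\Gamma_t(v_{t-1})^T\succeq N_t.$$

Together with (18), this gives

$$\beta_{t+1}\ge\mathbb E\operatorname{tr}((I-Q)N_t)\ge\beta_t-\frac{\mathbb E\big[\|v_{t-1}\|^2\operatorname{tr}(I-\Sigma_{t+1})_+\big]}{d_td_{t+1}}.$$

By (16), $\mathbb E\|v_t\|^2=1$ and $\mathbb E\|v_t\|^4\le\prod_{s=0}^t(1+2/d_s)$. Lemma 4, (17) and the Cauchy–Schwarz inequality bound the last fraction by $C\sqrt{S/(d_td_{t+1})}$. Hence $\beta_p\ge1-C/\sqrt{C_*}$, where $C$ depends only on $p$.

Let $y$ be a unit vector, determined by the messages, whose span contains $\hat v$. Given all messages and $v_{p-1}$, the second moment matrix of $v_p$ is $N_p$ plus a positive semidefinite matrix. The latter has expected trace $1-\beta_p$. So (18) gives

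$$\mathbb E(y^Tv_p)^2\le1/d_p+1-\beta_p.$$

This quantity and the variance of $\|v_p\|^2$ both tend to zero as $C_*\to\infty$. For large $C_*$ we therefore have $(y^Tv_p)^2\le1/4$ and $\|v_p\|^2\ge1/2$ with probability at least $0.9$. Finally, $\|\hat v-v_p\|^2\ge\|v_p\|^2-(y^Tv_p)^2$. □

We next place $v_p$ inside the solution of a problem satisfying (2). Put $r_0=1$ and, for $t\ge1$,

$$r_t=\min\{d_{t-1},d_t\},\qquad \kappa_t=\sqrt{r_t/d_{t-1}}.$$

**Lemma 6.** *Suppose that the dimensions satisfy the assumptions of lemma 5, that $\sum_{t=0}^pd_t\le n$, and that $r_1\le\dots\le r_p$. Let $\varepsilon_0=1$ and*

$$0<\varepsilon_t\le\min\{\kappa_t\varepsilon_{t-1},\,r_t^{-\gamma}\},\qquad 1\le t\le p. \tag{19}$$

*Then $e(p,S)\ge c\,\varepsilon_p$.*

**Proof.** *The matrix.* Let $U_t=W_t/\sqrt{\max\{d_{t-1},d_t\}}$, so that $U_tv_{t-1}=\kappa_tv_t$ for $t\ge1$. Factor $U_t=L_t^TR_t$ by taking $(L_t,R_t)=(I,U_t)$ if $d_t\le d_{t-1}$, and $(L_t,R_t)=(U_t^T,I)$ otherwise. Both factors have $r_t$ orthonormal rows, and $L_0=v_0^T$.

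There is $C_1=C_1(p)\ge1$ such that, with probability at least $0.9$,

$$\|R_tL_{t-1}^T\|\le C_1\kappa_t,\qquad 1\le t\le p. \tag{20}$$

This is trivial when $\kappa_t=1$. Otherwise $R_t$ consists of $r_t$ rows of a Haar matrix of order $d_{t-1}$, independent of $L_{t-1}$. Apply (15) to $y^TR_tL_{t-1}^Ty'$ for $y,y'$ in $1/4$-nets of the two unit spheres. There are at most $9^{r_t+r_{t-1}}\le81^{r_t}$ pairs, and the norm is at most twice the maximum over them. The failure probability is thus at most $2\cdot81^{r_t}e^{-cC_1^2r_t/4}$, which is below $1/(10p)$ for large $C_1$.

Let $0<\eta\le1/(4C_1)$ be a constant to be chosen. Define $\varphi_t\in[0,\pi/2)$ by $\varphi_0=0$ and

$$\sin\varphi_t=\frac{\eta\,\varepsilon_t}{\kappa_t\varepsilon_{t-1}}\le\eta.$$

For $x=(x_0,\dots,x_p)$ with $x_t\in\mathbb R^{d_t}$, define the row blocks

$$\hat A_0x=L_0x_0,\qquad \hat A_tx=\cos\varphi_t\,L_tx_t-\sin\varphi_t\,R_tx_{t-1}.$$

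Let $\hat A$ consist of these blocks. Then $\hat A\hat A^T$ is block tridiagonal, with identity blocks on the diagonal and subdiagonal blocks $-E_t$, where

$$E_t=\sin\varphi_t\cos\varphi_{t-1}\,R_tL_{t-1}^T.$$

As $\|E_t\|\le\eta\le1/4$, the matrix $\hat A$ has full row rank and $\|\hat A\|,\|\hat A^+\|\le2$.

Let $A$ be obtained by multiplying block $t$ by $\tau_t=\frac12((p+1)r_t)^{-\alpha}$. The $\tau_t$ are nonincreasing and $r_0+\dots+r_t\le(p+1)r_t$. Hence $\sigma_j(A)\le j^{-\alpha}$ for all $j$.

*The solution.* Assume (20). Let $e_0$ be the coordinate vector of the single row in block 0, and put

$$y=(\hat A\hat A^T)^{-1}e_0,\qquad x=\hat A^Ty.$$

Then $Ax=\tau_0e_0$. Block elimination gives $y_0=D_0$ and $y_t=D_tE_ty_{t-1}$, where

$$D_p=I,\qquad D_t=(I-E_{t+1}^TD_{t+1}E_{t+1})^{-1}.$$

By downward induction, $\|D_t-I\|\le3\eta^2$. By (20), $\|E_t\|\le C_1\eta\,\varepsilon_t/\varepsilon_{t-1}$. Therefore

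$$\|y_t\|\le2\varepsilon_t,\qquad \|y_p-E_p\cdots E_1\|\le\big((1+3\eta^2)^{p+1}-1\big)(C_1\eta)^p\varepsilon_p.$$

The last block of $x$ is $x_p=\cos\varphi_p\,L_p^Ty_p$. Moreover,

$$\cos\varphi_p\,L_p^TE_p\cdots E_1=\Big(\prod_{t=1}^p\sin\varphi_t\cos\varphi_t\Big)U_p\cdots U_1v_0=\lambda v_p,\qquad \lambda=\eta^p\varepsilon_p\prod_{t=1}^p\cos\varphi_t.$$

The number $\lambda$ is deterministic. For sufficiently small $\eta=\eta(p)$ we conclude that

$$\lambda\ge\eta^p\varepsilon_p/2,\qquad \|x_p/\lambda-v_p\|\le1/4. \tag{21}$$

*The source condition.* Write $x=\sum_tf_t$ with $f_t=\hat A_t^Ty_t$. Let $\tilde y_t$ be $y_t$ extended by zeros to all row blocks. Then $H\hat A^+\tilde y_t=\tau_t^2f_t$, so $H^+f_t=\tau_t^{-2}\hat A^+\tilde y_t$. Hölder's inequality and (19) give

$$\|(H^+)^{\nu/2}f_t\|\le\|f_t\|^{1-\nu/2}\|H^+f_t\|^{\nu/2}\le4\tau_t^{-\nu}\varepsilon_t\le C.$$

So there is a constant $C_2$ such that $x^\dagger=x/C_2$ and the fixed vector $b=\tau_0e_0/C_2$ satisfy (2), with no noise, whenever (20) holds.

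*The reduction.* Order the row blocks as $p,p-1,\dots,0$. Add zero columns and initial zero rows to reach size $m\times n$. Suppose that a $(p,S)$-algorithm has error at most $\varepsilon<\lambda/(4C_2)$. For some fixed seed, the probability that (20) holds and $\|\hat x-x^\dagger\|\le\varepsilon$ is at least $0.9\cdot\frac34$.

Block $t$ depends only on $W_t$. The players can therefore run the algorithm by announcing its memory at the end of each block. By (21), the vector $\hat v=C_2\hat x_p/\lambda$ satisfies $\|\hat v-v_p\|<1/2$ with probability greater than $0.1$. This contradicts lemma 5. □

It remains to choose the dimensions. They will alternate between small and large values. Consecutive products then exceed the memory, while the ranks stay small enough for the decay condition.

**Theorem 2.** *Let $\alpha>1/2$, $0<\nu\le2$, $0<\delta\le1/2$ and $p\ge1$. There is $c=c(\alpha,\nu,p)>0$ such that, for $n\le S\le cn^2$,*

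$$e(p,S)\ge c\big(\delta^{\nu/(\nu+1)}+k_p^{-\gamma}\big).$$

**Proof.** Let the only nonzero entry of $A$ be $A_{11}=\delta^{1/(\nu+1)}$, and let $b=0$. Both vectors $x^\dagger=\pm\delta^{\nu/(\nu+1)}(1,0,\dots,0)^T$ satisfy (2). Hence $e(p,S)\ge\delta^{\nu/(\nu+1)}$.

For the second term, put $S'=C_*S$ and $n'=n/(2p+2)$. Take $c$ so small that $S'\le n'^2$. Define $k_t'$ by (4) with $S',n'$ in place of $S,n$. Then $k_t'\le Ck_t$ for $t\le p$, and

$$C_*\le k_t'\le\sqrt{S'}\le S'/k_t'\le n'.$$

All dimensions below therefore lie between $C_*$ and $2n'$, and their sum is at most $n$.

If $\gamma\le1/2$ and $p\ge3$, then $k_p=\sqrt S$. Take all $d_t=\lceil\sqrt{S'}\rceil$, and $\varepsilon_t=d_t^{-\gamma}$ for $t\ge1$. Every $\kappa_t$ equals 1, and lemma 6 gives the claim.

Otherwise, $\gamma>1/2$ or $p\le2$. For each $t\in\{1,\dots,p\}$ with the parity of $p$, set

$$d_{t-1}=\lceil k_t'\rceil,\qquad d_t=\lceil S'/k_t'\rceil,\qquad \varepsilon_t=2^{-t}(2k_t')^{-\gamma},$$

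and set $\varepsilon_{t-1}=\varepsilon_t$ if $t\ge2$. For even $p$, also set $d_0=d_2$.

Since $k'_{t+2}\ge k'_t$, every product of consecutive dimensions $d_0,\dots,d_p$ is at least $S'$. For $t$ as above, we have $r_t=\lceil k_t'\rceil$ and $\kappa_t=1$, and $r_{t-1}=r_t$ if $t\ge2$. So the ranks are nondecreasing. The only part of (19) left to check is $\varepsilon_{t-1}\le\kappa_{t-1}\varepsilon_{t-2}$ for $t\ge2$.

For $t=2$, it follows from $\kappa_1\ge k_2'/\sqrt{2S'}\ge(k_2')^{-\gamma}/\sqrt2$. For $t\ge3$, identity (5) gives

$$\kappa_{t-1}\ge\sqrt{\frac{k'_tk'_{t-2}}{2S'}}=\frac1{\sqrt2}\Big(\frac{k_t'}{k_{t-2}'}\Big)^{-\gamma}\ge\frac{\varepsilon_{t-1}}{\varepsilon_{t-2}}.$$

Lemma 6 now yields $e(p,S)\ge c\,\varepsilon_p\ge c\,k_p^{-\gamma}$. □

## 4. Memory for order-optimal accuracy

**Corollary 1.** *Let $\alpha>1/2$, $0<\nu\le2$, $0<\delta\le1/2$ and $p\ge1$. Suppose that $k=\delta^{-1/(\alpha(\nu+1))}\le n$, and let $S_p$ be given by (3).*

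*(i) Error at most $C\delta^{\nu/(\nu+1)}$ is attainable in $p$ passes with $CS_p\Lambda^4$ bits.*

*(ii) If a $(p,S)$-algorithm has error at most $B\delta^{\nu/(\nu+1)}\le1/4$, then $S\ge c_BS_p$, where $c_B>0$ depends only on $\alpha,\nu,p,B$.*

**Proof.** Solving the recursion (4) gives

$$k_{2q+1}=\sqrt S\,(\sqrt S/n)^{\rho^q},\qquad k_{2q+2}=\max\Big\{k_{2q+1},\;S^{\frac{\gamma+1-\gamma\rho^q}{2(\gamma+1)}}\Big\}.$$

Hence $k_p\ge k$ is equivalent to $S\ge S_p-n$. Also $S_p-n\le nk\le n^2$. Part (i) is theorem 1 with $S=\min\{S_p,n^2\}$.

For (ii), first let the only nonzero row of $A$ be a unit vector $v^T$, with $x^\dagger=v$ and $b=Av$. There are at least $\max\{2,2^{cn}\}$ unit vectors with mutual distances greater than $1/2$. For a fixed seed there are at most $2^S$ outputs, and each is within $1/4$ of at most one of these vectors. Thus $S\ge cn$. After enlarging $S$ by a constant factor we may assume $S\ge n$.

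If $S$ exceeds the range of theorem 2, the claim follows from $S_p\le2n^2$. Otherwise that theorem gives $k_p\ge c_Bk$. For fixed $n$, the quantity $S_p-n$ is a power function of $k$ or the minimum of two such functions. Hence $S\ge c_B(S_p-n)$ with a smaller constant. Together with $S\ge n$, this proves (ii). □

**Example 1** (two passes). By (3),

$$\frac{nk}{S_2}\asymp\max\big\{1,\ \min\{k,\ n/k^{2\gamma+1}\}\big\}.$$

For $n\le k^{2\gamma+1}$, every order-optimal two-pass algorithm needs, up to logarithmic factors, as much memory as the $n\times k$ factor of the RSVD. For $n\ge k^{2\gamma+2}$, two passes need only the memory of polylogarithmically many vectors of length $n$.

**Example 2** (more passes). Let $n=k^2$. Then $S_p\asymp k^\beta$, with $\beta$ given in table 1. For $\gamma\le1/2$, the limit $\beta=2$ is reached after three passes. For $\gamma>1/2$, we have $\beta>2$ for every $p$, and $\beta-2\le2\rho^{\lfloor(p-1)/2\rfloor}$. Some even-numbered passes bring no polynomial gain.

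**Table 1.** The exponent $\beta$ of the optimal memory $k^\beta$ for $n=k^2$, computed from (3) and rounded to two decimals.

| $\gamma=\alpha\nu$ | $p=1$ | $p=2$ | $p=3$ | $p=4$ | $p=5$ | $p=6$ |
|---|---|---|---|---|---|---|
| $1/4$ | 3 | 2.5 | 2 | 2 | 2 | 2 |
| $1$ | 3 | 3 | 2.5 | 2.4 | 2.2 | 2.12 |
| $2$ | 3 | 3 | 2.75 | 2.75 | 2.53 | 2.53 |

## 5. Concluding remarks

For problems satisfying (2) with $\alpha>1/2$ and $0<\nu\le2$, and for $n\le S\le cn^2$, the best error attainable with a fixed number $p$ of passes and $S$ bits is of order $\delta^{\nu/(\nu+1)}+k_p^{-\alpha\nu}$, up to a factor $O(\Lambda^4)$ in the memory. One algorithm attains this error for all such $\alpha$ and $\nu$, given the noise level. It approximates the regularized solutions of Xiang and Zou without storing their singular vectors.

The constants depend on $p$, so the results do not describe numbers of passes that grow with the problem. The lower bound is a worst-case statement for rows read in the same given order in every pass. The algorithm was designed to establish the memory bound, and we have not tested it numerically. The cases $\alpha\le1/2$ and $\nu>2$, and the exact logarithmic factors, are not settled here.

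## References

[1] Braverman M, Hazan E, Simchowitz M and Woodworth B 2020 The gradient complexity of linear regression *Proc. Conf. on Learning Theory* (arXiv:1911.02212)

[2] Chowdhury A, Yang J and Drineas P 2018 An iterative, sketching-based framework for ridge regression *Proc. Int. Conf. on Machine Learning*

[3] Clarkson K L and Woodruff D P 2009 Numerical linear algebra in the streaming model *Proc. 41st ACM Symp. on Theory of Computing* pp 205–14

[4] Dagan Y, Kur G and Shamir O 2019 Space lower bounds for linear prediction in the streaming model *Proc. Conf. on Learning Theory* (arXiv:1902.03498)

[5] Davidson K R and Szarek S J 2001 Local operator theory, random matrices and Banach spaces *Handbook of the Geometry of Banach Spaces* vol 1 (Amsterdam: North-Holland) pp 317–66

[6] Dereziński M, Epperly E N and Meyer R A 2026 The matrix-vector complexity of $Ax=b$ arXiv:2602.04842

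[7] Dereziński M, Musco C and Yang J 2024 Faster linear systems and matrix norm approximation via multi-level sketched preconditioning arXiv:2405.05865

[8] Engl H W, Hanke M and Neubauer A 1996 *Regularization of Inverse Problems* (Dordrecht: Kluwer)

[9] Goldenshluger A and Lepski O 2011 Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality *Ann. Stat.* **39** 1608–32

[10] Halko N, Martinsson P G and Tropp J A 2011 Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions *SIAM Rev.* **53** 217–88

[11] Ito K and Jin B 2019 Regularized linear inversion with randomized singular value decomposition arXiv:1909.01947

[12] Jia Z and Yang Y 2018 Modified truncated randomized singular value decomposition (MTRSVD) algorithms for large scale discrete ill-posed problems with general-form regularization *Inverse Problems* **34** 055013

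[13] Kacham P and Woodruff D P 2022 Sketching algorithms and lower bounds for ridge regression *Proc. Int. Conf. on Machine Learning* (arXiv:2204.06653)

[14] Mathé P 2006 The Lepskii principle revisited *Inverse Problems* **22** L11–L15

[15] Meckes E S 2019 *The Random Matrix Theory of the Classical Compact Groups* (Cambridge: Cambridge University Press)

[16] Nemirovsky A S and Yudin D B 1983 *Problem Complexity and Method Efficiency in Optimization* (New York: Wiley)

[17] Nisan N and Wigderson A 1993 Rounds in communication complexity revisited *SIAM J. Comput.* **22** 211–9

[18] Pereverzev S V 1995 Optimization of projection methods for solving ill-posed problems *Computing* **55** 113–24

[19] Rokhlin V and Tygert M 2008 A fast randomized algorithm for overdetermined linear least-squares regression *Proc. Natl Acad. Sci.* **105** 13212–7

[20] Vidick T 2012 A concentration inequality for the overlap of a vector on a large set, with application to the communication complexity of the gap-Hamming-distance problem *Chicago J. Theor. Comput. Sci.* **2012** article 1

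[21] Wei Y, Xie P and Zhang L 2016 Tikhonov regularization and randomized GSVD *SIAM J. Matrix Anal. Appl.* **37** 649–75

[22] Xiang H and Zou J 2013 Regularization with randomized SVD for large-scale discrete inverse problems *Inverse Problems* **29** 085008

[23] Xiang H and Zou J 2015 Randomized algorithms for large-scale inverse problems with general Tikhonov regularizations *Inverse Problems* **31** 085008

[24] Yu W, Gu Y, Li J, Liu S and Li Y 2017 Single-pass PCA of large high-dimensional data *Proc. 26th Int. Joint Conf. on Artificial Intelligence*
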